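\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{\LARGE\bf A dimension count for the subspace identification\\ of fault matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Gleizer's theorem on recovering the fault matrices of a linear system up to output behavior equivalence. The setting is a left-invertible fault subsystem with known state and output matrices, noise-free and sufficiently exciting data, and a window with at least as many samples as there are states. The proof shows, by one dimension count, that all recovered fault directions together have a transfer matrix of the same rank as the true one. It uses no result on the extension of finite trajectories, and it shows that every left-invertible candidate is equivalent to the true system. There is one exception, which can be recognized from the data and occurs only when the number of samples in the window equals the number of states. We prove that the generic equivalence claim is false in that case.
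\end{abstract}

\section{INTRODUCTION}

A system that cannot be taken out of service has to be diagnosed from data that already contain the fault. Once its nominal model is known and the response to the known input is subtracted, what remains is a residual $r$ generated by
\begin{equation}\label{eq:sys}
\begin{aligned}
\xi(k+1)&=A\xi(k)+Fv(k),\\
r(k)&=C\xi(k)+Gv(k).
\end{aligned}
\end{equation}
Here $A$, $C$ and $r$ are known, while the state $\xi$, the fault $v$ and the matrices $F,G$ are not. Two pairs $(F,G)$ that can generate the same residuals are indistinguishable, so the aim is to describe the whole equivalence class. The main result of Gleizer \cite[Thm.~3]{gleizer} does this with a nullspace computed from a Hankel matrix of $r$: the nullspace contains every equivalent pair, and a generic pair taken from it is equivalent to the true one.

Equivalence of systems with unobserved inputs is a classical subject \cite{willems83,schumacher}, and we borrow two old ideas. The first is to describe a system by the column space of its transfer matrix over a field. It goes back at least to Forney's use of formal Laurent series for convolutional codes \cite{forney}; see \cite{wy,gft} for rational representations of behaviors. The second is to count free variables through the dimensions of finite windows \cite{sain,willems86,md}. Lemma~\ref{lem:field} below is an elementary form of these two ideas, and we claim no novelty for it.

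The closest work is \cite{gleizer} itself, which contains the only earlier proof of the theorem that we know. It first matches a candidate with the true system on a finite window, and then invokes a theorem stating that such a window determines the infinite behavior. That theorem is derived by induction from an extension lemma, which rests on the Cayley--Hamilton theorem and on a further lemma about the ranges of the powers of $A$. One could use classical behavioral theory instead, at the price of eliminating the latent variables and bounding the lag of the resulting kernel representation \cite{willems86,md}.

Our contributions, under Assumption~\ref{ass:main} below, are as follows. (i) We remove the finite-determination theorem from the proof. We let all recovered fault directions act at once, and bound the rank of the resulting transfer matrix by the one-line count \eqref{eq:count}. (ii) The same argument shows that the equivalent candidates are precisely the left-invertible ones. (iii) Both conclusions hold except for one kind of shortest window (Definition~\ref{def:deg}), for which we disprove generic equivalence. Thus the statement of \cite{gleizer} is proved in every case in which it is true. None of the cited results is used in our proofs.

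\section{PRELIMINARIES AND PROBLEM FORMULATION}

\subsection{Mathematical notation}

The range of a real matrix $M$ is $\Rs(M)$. For a subspace $\Ws$, we write $\Ws^s$ for the set of stacks of $s$ vectors from $\Ws$. ``Almost every'' refers to Lebesgue measure.

Let $\K$ be the field of formal Laurent series $a=\sum_{k\ge k_0}a(k)z^{-k}$, with real coefficients and arbitrary $k_0\in\mathbb{Z}$. A vector over $\K$ is thus a signal that starts at some finite, possibly negative, time, and multiplication is convolution. No convergence is involved. The restriction of $a$ to the times $k\ge0$ is $a_+$. Rational functions belong to $\K$ through their expansion at infinity. Column space and rank over $\K$ are written $\Rs_\K$ and $\rank_\K$.

\subsection{System model and problem statement}

In \eqref{eq:sys}, let $\xi(k)\in\R^{n_x}$, $v(k)\in\R^{n_v}$ and $r(k)\in\R^{n_y}$, with $n_x,n_v\ge1$. All systems in this note share $A$ and $C$. The transfer matrix of \eqref{eq:sys} is
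\[
H=G+C(zI-A)^{-1}F=G+\sum_{k\ge1}CA^{k-1}Fz^{-k}.
\]
The system is \emph{left invertible} if $\rank_\K H=n_v$ or, equivalently, if $H^\dagger H=z^{-l}I$ for some proper rational $H^\dagger$ and some delay $l\ge0$.

\begin{defn}[Equivalence \cite{gleizer}]
The \emph{output behavior} $\Bs(F,G)$ is the linear space of all sequences $(r(k))_{k\ge0}$ produced by \eqref{eq:sys} as $\xi(0)$ and $v$ vary. Systems with equal output behaviors are \emph{output behaviorally equivalent}.
\end{defn}

Let $\Bs_s(F,G)$ consist of the stacks of the first $s$ samples of these sequences. Solving \eqref{eq:sys} gives
\begin{equation}\label{eq:window}
\Bs_s(F,G)=\Rs\left(\m{O_s&T_s(F,G)}\right),
\end{equation}
where $O_s$ stacks $C,CA,\dots,CA^{s-1}$, and $T_s(F,G)$ is the block lower triangular Toeplitz matrix whose first block column stacks $G,CF,\dots,CA^{s-2}F$. For the true pair we write just $\Bs$ and $\Bs_s$.

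The Hankel matrix $R_s$ of the noise-free residual, with $s$ block rows, satisfies
\begin{equation}\label{eq:data}
R_s=\m{O_s&T_s(F,G)}\m{X\\V_s},
\end{equation}
where $X=\m{\xi(0)&\xi(1)&\cdots}$ and $V_s$ is the corresponding Hankel matrix of $v$.

\begin{assum}\label{ass:main}
System \eqref{eq:sys} is left invertible, the last factor in \eqref{eq:data} has full row rank, and $s\ge n_x$.
\end{assum}

These are the hypotheses of \cite[Thm.~3]{gleizer}, without the observability of $(A,C)$ and the bound $s\ge l$, which we do not need.

{\bf Problem statement.} Given $A$, $C$ and $R_s$, describe the pairs $(F',G')$ with $\Bs(F',G')=\Bs$.

\section{FAULT SYSTEM IDENTIFICATION}

\subsection{Output behaviors and column spaces}

Since the initial state is unknown, nothing changes if the fault is allowed to start before time zero. This is why we can work over a field. Let $\Fs$ be the space of free responses $(CA^kx)_{k\ge0}$, $x\in\R^{n_x}$, which does not depend on $(F,G)$.

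\begin{lem}\label{lem:field}
Let $(F,G)$ be any pair, with any number of columns. Let $H$ be its transfer matrix and $\rho=\rank_\K H$.
\begin{enumerate}
\item[(i)] $\Bs(F,G)=\Fs+\{a_+ : a\in\Rs_\K(H)\}$. In particular, pairs with the same $\Rs_\K(H)$ are equivalent.
\item[(ii)] There is a matrix $\Pi$, selecting $\rho$ output components, such that $\Pi r$ runs through all sequences in $\R^\rho$ as $r$ runs through $\Bs(F,G)$. In particular, $\dim\Bs_s(F,G)\ge s\rho$ for all $s\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Every output is a free response plus $(Hv)_+$, with $v$ starting at time zero. Conversely, let $v$ be any vector over $\K$. Then $Hv$ is the output of \eqref{eq:sys} started from rest at a sufficiently negative time. Hence $(Hv)_+$ is the output for the input $v_+$ and the state reached at time zero. Adding a free response only changes that state.

(ii) Let $\Pi$ select $\rho$ independent rows of $H$. Then $\Pi H$ maps onto $\K^\rho$, so any sequence $w$ in $\R^\rho$ equals $\Pi Hv$ for some $v$. By (i), $r=(Hv)_+$ is in $\Bs(F,G)$, and $\Pi r=w$.
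\end{proof}

\subsection{Exact recovery of the fault matrices}

We recall the procedure of \cite{gleizer}. Let the columns of $Q$ be an orthonormal basis of $\Rs(R_s)$. Denote its block rows by $Q_1,\dots,Q_s$, and the stack of all but the first by $Q_{2:s}$. Consider the following linear equations in the vectors $\eta_1,\dots,\eta_s,f$:
\begin{equation}\label{eq:null}
\begin{aligned}
Q_i\eta_j&=0, && 1\le i<j\le s,\\
Q_i\eta_j&=Q_{i+1}\eta_{j+1}, && 1\le j\le i<s,\\
O_{s-1}f&=Q_{2:s}\eta_1 .
\end{aligned}
\end{equation}
Arrange a basis of the solution space, of dimension $n_z$, as the columns of matrices $Z_1,\dots,Z_s,\hat F$, and put $\hat G=Q_1Z_1$.

Equations \eqref{eq:null} say exactly that $Q\m{\eta_1&\cdots&\eta_s}=T_s(f,g)$ with $g=Q_1\eta_1$. So $(f,g)$ comes from a solution if and only if $\Rs(T_s(f,g))\subseteq\Rs(Q)$. By \eqref{eq:window}, \eqref{eq:data} and Assumption~\ref{ass:main}, we have $\Rs(Q)=\Rs(R_s)=\Bs_s$, and this space contains $\Rs(O_s)$. Applying the criterion to each column of a pair $(F',G')$ gives
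\begin{equation}\label{eq:iff}
\m{F'\\G'}=\m{\hat F\\\hat G}P'\text{ for some }P'
\iff \Bs_s(F',G')\subseteq\Bs_s .
\end{equation}

The shortest admissible window may show no relation at all between different samples. This is the one case to be set apart.

\begin{defn}[Degenerate window]\label{def:deg}
The window is \emph{degenerate} if $s=n_x$ and $\Rs(R_s)=\Ws^s$ for a subspace $\Ws\subseteq\R^{n_y}$ of dimension $n_v+1$.
\end{defn}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:main}, the following hold.
\begin{enumerate}
\item[(i)] $F=\hat FP_0$ and $G=\hat GP_0$ for some $P_0\in\R^{n_z\times n_v}$.
\item[(ii)] Suppose that the window is not degenerate, as is automatic for $s>n_x$. Then, for almost every $P\in\R^{n_z\times n_v}$, the system $(A,\hat FP,C,\hat GP)$ is output behaviorally equivalent to $(A,F,C,G)$. In fact, it is so whenever it is left invertible.
\item[(iii)] Every system $(A,F',C,G')$ that is output behaviorally equivalent to $(A,F,C,G)$ has $F'=\hat FP'$ and $G'=\hat GP'$ for some real matrix $P'$.
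\end{enumerate}
\end{thm}

\begin{proof}
Equal behaviors have equal windows, so \eqref{eq:iff} gives (iii), of which (i) is a special case.

For (ii), let $\hat H$ be the transfer matrix of $(\hat F,\hat G)$, with all $n_z$ inputs, and let $\rho=\rank_\K\hat H$. By Lemma~\ref{lem:field}(ii), by \eqref{eq:iff} with $P'=I$, and by counting columns in \eqref{eq:window},
\begin{equation}\label{eq:count}
s\rho\le\dim\Bs_s(\hat F,\hat G)\le\dim\Bs_s\le n_x+sn_v .
\end{equation}
If $s>n_x$, this gives $\rho<n_v+1$. If $s=n_x$, then $\rho\ge n_v+1$ would force equality throughout \eqref{eq:count}, making the window degenerate (Lemma~\ref{lem:eq} in the Appendix). Thus $\rho\le n_v$.

Now let $\hat HP$, the transfer matrix of $(\hat FP,\hat GP)$, have rank $n_v$. Its column space and that of $H=\hat HP_0$ are both $n_v$-dimensional subspaces of $\Rs_\K(\hat H)$, whose dimension is at most $n_v$. They are therefore equal, and Lemma~\ref{lem:field}(i) gives $\Bs(\hat FP,\hat GP)=\Bs$.

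Finally, take an $n_v\times n_v$ minor of $\hat HP$ that is nonzero at $P_0$. Its coefficients as a series in $z^{-1}$ are real polynomials in the entries of $P$, and they are not all zero. Hence $\hat HP$ has rank $n_v$ for almost every $P$. Every such $P$ has full column rank.
\end{proof}

Parts (i) and (iii), and the step from one good $P$ to almost all, follow \cite{gleizer}. The new step is \eqref{eq:count}. The restriction in (ii) cannot be weakened, as we prove in the Appendix:

\begin{prop}\label{prop:sharp}
If Assumption~\ref{ass:main} holds and the window is degenerate, then $\Bs(\hat FP,\hat GP)\ne\Bs$ for almost every $P\in\R^{n_z\times n_v}$.
\end{prop}

\begin{rem}[Indexing of the window]
Two conventions appear in \cite{gleizer}. The proof of its Theorem~3 uses the $s+1$ samples $0,\dots,s$. With that convention, its hypothesis $s\ge n_x$ is our $s>n_x$, and Theorem~\ref{thm:main} gives the whole statement, with no exception and no use of the Appendix. Its nullspace equations use $s$ samples, as we do. With that convention, Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} show that the statement holds if and only if the window is not degenerate.
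\end{rem}

\begin{rem}[Left invertibility is necessary]
Suppose that $\rank_\K\hat HP<n_v$. By Lemma~\ref{lem:field}(i), one column of $(\hat FP,\hat GP)$ can be deleted without changing its behavior. If that behavior were $\Bs$, then Lemma~\ref{lem:field}(ii) and \eqref{eq:window} would give $kn_v\le\dim\Bs_k\le n_x+k(n_v-1)$ for all $k$, which fails for $k>n_x$. So the exceptional $P$ in Theorem~\ref{thm:main}(ii) are exactly those for which the candidate is not left invertible.
\end{rem}

\section{NUMERICAL EXAMPLE}

Degenerate windows do occur under all the hypotheses of \cite{gleizer}. Take
\[
A=\m{0&1\\0&0},\quad C=\m{1&0\\0&0},\quad F=G=\m{0\\1}.
\]
This system is stable, minimal and left invertible with zero delay. Its behavior is defined by the single law $r_1(k+2)=r_2(k)$. Start from rest, apply a unit impulse at time $s-1$, and record $s+2$ columns. The last factor in \eqref{eq:data} is then a permutation matrix, so Assumption~\ref{ass:main} holds for every $s\ge2$.

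For $s=3$, the space $\Bs_3$ is given by $r_1(2)=r_2(0)$. Imposing this on the three columns of $T_3(f,g)$ yields $f_2=g_2$, $f_1=0$ and $g_1=0$. The procedure therefore returns the line through $(F,G)$, which by Theorem~\ref{thm:main}(iii) contains every equivalent pair with one input.

For $s=n_x=2$, we have $\Bs_2=\R^4$, and the window is degenerate with $\Ws=\R^2$. The procedure returns all of $\R^4$, and almost no candidate lies on the line found above.

\section{CONCLUSION}

For fixed $A$ and $C$, the output behavior depends only on the column space of the fault transfer matrix. Under Assumption~\ref{ass:main}, enlarging that space would require $s(n_v+1)$ dimensions in a window of $s$ samples, while the data span at most $n_x+sn_v$. This proves the recovery theorem for $s>n_x$, and the case of equality accounts for all its failures at $s=n_x$. The argument relies on exact ranks and does not address noisy data.

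\section*{APPENDIX}

The following two arguments are needed only when $s=n_x$.

\begin{lem}\label{lem:eq}
In the setting of Lemma~\ref{lem:field}, if $\dim\Bs_s(F,G)=s\rho$ for some $s\ge1$, then $\Bs_s(F,G)=\Ws^s$ for a subspace $\Ws$ of dimension $\rho$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:field}(ii) and equality of dimensions, applying $\Pi$ to each sample is injective on $\Bs_s(F,G)$. By time invariance, any $s$ consecutive samples of an output belong to this space.

Let $r\in\Bs(F,G)$ have $\Pi r(0)=0$. Choose $r'\in\Bs(F,G)$ such that $\Pi r'$ consists of $s-1$ zeros followed by $\Pi r$. Injectivity on the times $0,\dots,s-1$ gives $r'(s-1)=0$, and on the times $s-1,\dots,2s-2$ it gives $r'(s-1)=r(0)$. Thus $r(0)=0$, so $\Pi$ is injective on $\Ws=\Bs_1(F,G)$ and $\dim\Ws\le\rho$. Since $\Ws^s$ contains the $s\rho$-dimensional space $\Bs_s(F,G)$, both claims follow.
\end{proof}

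\emph{Proof of Proposition~\ref{prop:sharp}:}
The matrices $P$ satisfying
\[
\Rs\big(T_{s+1}(\hat FP,\hat GP)\big)\subseteq\Bs_{s+1}
\]
form a linear subspace of $\R^{n_z\times n_v}$, which contains every $P$ giving an equivalent system. It suffices to show that this subspace is proper. Suppose it is not.

For $g\in\Ws$ we have $\Bs_s(0,g)\subseteq\Ws^s=\Bs_s$. By \eqref{eq:iff}, $(0,g)$ is then the first column of $(\hat FP,\hat GP)$ for some $P$, so $\Rs(T_{s+1}(0,g))\subseteq\Bs_{s+1}$. As $g$ varies, these ranges span $\Ws^{s+1}$. Hence
\[
(s+1)(n_v+1)\le\dim\Bs_{s+1}\le n_x+(s+1)n_v ,
\]
which contradicts $s=n_x$. \hfill$\blacksquare$

\end{document}
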